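# Finite Horizon Q-learning: The Exact Price of Using One Update Rule at Every Stage

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite horizon Q-learning applies the same update at each of its $N$ stages, and one Robbins–Monro step-size sequence makes it converge for every $N$. We determine how far this statement can be strengthened to a rate. Let $C_N/m$ be the worst asymptotic mean square error at horizon $N$ after $m$ iterations. Suppose the iterates are fixed linear combinations of past targets, with arbitrary real, time-varying weights. We show that if $C_1$ is finite, then $C_N$ grows exponentially in $N$, and we find the smallest possible growth rate for every value of $C_1$. In particular, $C_1\log C_N\ge(4/\pi^2-o(1))N$, and the constant $4/\pi^2$ is sharp. For step-size sequences the sharp constant is $1/2$. The hard example has two states and one action. With two actions, exponential growth also survives averaging of the iterates whenever the step-sizes are nonincreasing.

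## 1 Introduction

A finite horizon Markov decision process (MDP) has a separate table of optimal Q-values for each stage. When the model is unknown, each table can be learnt from samples by bootstrapping on the table of the next stage. Vivek and Bhatnagar [1] run this recursion with one step-size $a(m)$ for all stages. They prove stability and almost sure convergence under the Robbins–Monro conditions, which do not involve the horizon. Their experiments at horizons 10 and 20 use a common step-size, and they suggest exploring other choices. We read their step-size as being of order $10/m$, since the printed expression $\lceil 10/(m+1)\rceil$ is eventually equal to one.

We briefly recall what is known about rates. In discounted problems, the step-size $1/m$ can be exponentially slow in the effective horizon [2, 3, 4]. Polynomial step-sizes avoid this but give up the $1/m$ mean square rate [3]. Rescaled linear step-sizes recover it by depending on the horizon [4, 5]. In episodic problems, Jin et al. [6] observe that $1/m$ lets errors grow exponentially across stages, and they use $(N+1)/(N+m)$. Li et al. [7] prove a lower bound, tight up to logarithms, for constant and rescaled linear step-sizes. Peng [8] extends it to constants chosen from a pilot run; see also the recent account [9]. Polyak–Ruppert averaging is asymptotically efficient when the optimal policy is unique [10].

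These lower bounds treat particular families of step-sizes. They leave open whether an irregular sequence, negative steps, momentum or a target table could give one recursion with the $1/m$ rate and a constant polynomial in $N$. We rule out all of these. Our contributions are the following.

- We prove an exponential lower bound for every linear update rule that is common to all stages (Theorem 1).
- We construct rules that attain the base of this exponential, for every level of accuracy at horizon one (Theorem 2).
- We show that on our example every real step-size sequence is matched or beaten, at all horizons simultaneously, by a single sequence $c/(m+c)$. This gives the exact growth rate for the algorithm of [1] (Theorem 3).
- We show that with tied actions, averaging does not rescue any nonincreasing step-size sequence in $[0,1]$ (Theorem 4).

The phenomenon resembles string instability in vehicle platoons, which Seiler, Pant and Hedrick [11] derive from a Bode integral for time-invariant controllers. Our extremal rule comes from the same kind of Poisson integral calculation [12]. A time-varying rule has no transfer function, so the lower bound needs another argument. We combine the determinant method behind Carleman's resolvent inequality [13] with an elementary form of Baernstein's star function [14].

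Section 2 fixes notation and Section 3 describes the algorithms. Section 4 proves the lower bound and its sharpness. Section 5 treats step-size sequences, Section 6 gives an application to discounted MDPs, and Section 7 concludes.

## 2 Preliminaries

An MDP of horizon $N$ has finite state and action sets, transition probabilities $p_n(i,a,j)$ and costs $g_n(i,a,j)\in[-1,1]$ for $0\le n<N$. Any terminal cost is absorbed into $g_{N-1}$. The optimal Q-values satisfy $Q_N^*=0$ and

$$Q_n^*(i,a)=\sum_j p_n(i,a,j)\Big(g_n(i,a,j)+\min_b Q^*_{n+1}(j,b)\Big).$$

We call the MDP *regular* if the optimal action is unique at every state and every stage $n<N$.

The optimal growth rate is given in parametric form. For $0<\alpha\le\pi/2$, put

$$\rho_\alpha=\exp\Big(\frac2\pi\int_0^\alpha\phi\cot\phi\,d\phi\Big),\qquad \kappa_\alpha=\rho_\alpha^2\,\frac{\alpha+\sin\alpha\cos\alpha}{2\pi\sin^2\alpha}.\tag{1}$$

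**Proposition 1.** *The relation $R(\kappa_\alpha)=\rho_\alpha^2$ defines a continuous decreasing function $R:[1,\infty)\to(1,4]$. It satisfies*

$$\kappa\log R(\kappa)\ge\frac4{\pi^2},\qquad \lim_{\kappa\to\infty}\kappa\log R(\kappa)=\frac4{\pi^2}.$$

*Proof.* The function $\rho_\alpha$ increases from 1 to 2, and $\kappa_{\pi/2}=1$. For $\alpha<\pi/2$ we have $\alpha+\sin\alpha\cos\alpha<\pi/2$, so

$$\frac{d}{d\alpha}\log\kappa_\alpha=2\alpha\cot\alpha\Big(\frac2\pi-\frac1{\alpha+\sin\alpha\cos\alpha}\Big)<0.$$

As $\alpha\to0$, we have $\kappa_\alpha\sim1/(\pi\alpha)$ and $\log\rho_\alpha^2\sim4\alpha/\pi$. This proves everything except the inequality.

Since $\phi\cot\phi\ge\cos\phi$, we have $\log\rho_\alpha^2\ge(4/\pi)\sin\alpha$, and hence $\rho_\alpha^2\ge1+\sin\alpha$. Using also $\alpha\ge\sin\alpha$,

$$\kappa_\alpha\log\rho_\alpha^2\ge\frac2{\pi^2}(1+\sin\alpha)(1+\cos\alpha)\ge\frac4{\pi^2}.\qquad\blacksquare$$

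## 3 Finite Horizon Q-learning with a Linear Rule

A *linear rule* is a deterministic real lower triangular matrix $W=(W(m,k))_{m,k\ge0}$. We impose no condition on signs or row sums. The samples $\eta_n^m(i,a)\sim p_n(i,a,\cdot)$ are independent.

> **Algorithm 1.** Set $Q_N^m=0$ for all $m$. For $m=0,1,\dots$, for $n=N-1,\dots,0$, and for each $(i,a)$:
>
> 1. Draw $j=\eta_n^m(i,a)$.
> 2. Form the target $Y_n^m(i,a)=g_n(i,a,j)+\min_bQ_{n+1}^m(j,b)$.
> 3. Set $Q_n^m(i,a)=\sum_{k\le m}W(m,k)Y_n^k(i,a)$.

The algorithm of [1] is $Q_n^{m+1}=(1-a(m))Q_n^m+a(m)Y_n^m$ with $Q_n^0=0$. It corresponds to $W(m,m)=0$ and

$$W(m,k)=a(k)\prod_{k<j<m}(1-a(j)),\qquad k<m.\tag{2}$$

Other choices of $W$ give momentum, anchoring at zero, mini-batches and periodic or soft target tables, all with arbitrary deterministic schedules. In each case $Q^m$ is the table from which targets are formed. The class excludes data-dependent gains, and methods such as Speedy Q-learning [15] that evaluate one sample on two tables.

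We measure a rule by

$$C_N=\sup\ \limsup_{m\to\infty}\ m\,E\big(Q_0^m(i,a)-Q_0^*(i,a)\big)^2,$$

where the supremum is over regular MDPs of horizon $N$ and pairs $(i,a)$. The last stage of any run is a problem of horizon one, so $C_1$ also measures accuracy at that stage. Define

$$\Lambda_N=\limsup_{m\to\infty}\ m\sum_kW^N(m,k)^2,\qquad d_m=1-\sum_kW(m,k).$$

Our hard example $\mathcal M_N$ has states $\pm1$ and one action. At stages $n<N-1$ the state stays fixed at zero cost. At stage $N-1$ the next state $j$ is a fair sign, and the cost is $j$.

**Proposition 2.** *On $\mathcal M_N$ we have $\limsup_m mE(Q_0^m-Q_0^*)^2=\Lambda_N$ at either state. Hence $C_N\ge\Lambda_N$. If $C_1<\infty$, then $d_m=O(m^{-1/2})$ and $C_1\ge1$.*

*Proof.* On $\mathcal M_N$ we have $Q^*=0$ and $Q_0^m=\sum_kW^N(m,k)X_k$, where the $X_k$ are independent fair signs. This gives the first claim. On the one-stage MDP with constant cost 1, the error is $-d_m$. Finally, $(m+1)\sum_kW(m,k)^2\ge(1-d_m)^2$ by Cauchy–Schwarz. $\blacksquare$

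## 4 Proof of the Lower Bound and its Sharpness

We first list the classical results that we use. For matrices, $\|\cdot\|$ is the Euclidean operator norm and $\|\cdot\|_F$ is the Frobenius norm.

- **Schur's inequality.** The eigenvalues of a complex square matrix $B$ satisfy $\sum_j|\lambda_j|^2\le\|B\|_F^2$.
- **Phragmén–Lindelöf principle.** Suppose a function is subharmonic in a quadrant, continuous on its closure, nonpositive on its boundary, and at most $O(\log(2+|s|))$. Then it is nonpositive throughout.
- **Paley–Wiener theorem.** Suppose $G$ is holomorphic for $\operatorname{Re}s>0$, continuous up to the boundary, and $O(1/|1+s|)$. Then $G(s)=\int_0^\infty k(t)e^{-st}dt$, where $\int|k|^2=\frac1{2\pi}\int_{\mathbb R}|G(\mathrm iy)|^2dy$.
- **Burkholder's inequality.** Martingale differences satisfy $\|\sum_k\xi_k\|_{L^p}^2\le c_p\sum_k\|\xi_k\|_{L^p}^2$ for $2\le p<\infty$.

### 4.1 The lower bound

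Fix $\alpha$ and write $\rho=\rho_\alpha$. For $\operatorname{Re}s>0$, using the principal branch of $\arctan$, define

$$L(s)=\log\rho-\frac2\pi\int_{\cot\alpha}^\infty\frac{t}{1+t^2}\arctan\frac st\,dt.\tag{3}$$

**Lemma 1.**

1. *$L$ is holomorphic and is real on the positive axis. The function $L(s)+\log(1+s)$ has a bounded continuous extension to $\operatorname{Re}s\ge0$.*
2. *For real $y$, we have $|e^{L(\mathrm iy)}|=r(y):=\rho\min\big\{1,\ (\sin\alpha\sqrt{1+y^2})^{-1}\big\}$.*
3. *In the open first quadrant, $-\pi/2<\operatorname{Im}L<0$.*
4. *$L(1)=0$ and $L'(1)=-(\alpha+\sin\alpha\cos\alpha)/\pi$.*

*Proof.* For $\operatorname{Re}z>0$,

$$0<\operatorname{Re}\arctan z<\frac\pi2,\qquad \operatorname{Im}\arctan z=\frac12\log\frac{|z+\mathrm i|}{|z-\mathrm i|}.$$

At $z=\mathrm iy$, the real part has boundary value $0$ if $|y|<1$ and $\pi/2$ if $|y|>1$.

Differentiation in $s$ shows that $\frac2\pi\int_0^\infty\frac t{1+t^2}\arctan\frac st\,dt=\log(1+s)$. Therefore

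$$L(s)=\log\frac\rho{1+s}+\frac2\pi\int_0^{\cot\alpha}\frac t{1+t^2}\arctan\frac st\,dt.\tag{4}$$

This integral is over a bounded interval. Its integrand has at worst a logarithmic singularity and is uniformly bounded for $|s|\ge2\cot\alpha$. This gives part 1.

Taking real parts in (4) on the boundary gives part 2. In the first quadrant $\operatorname{Im}\arctan(s/t)>0$, so (3) and (4) give the two bounds in part 3. For part 4, substitute $t=\cot\phi$ in (3) and in its derivative. This yields $L(1)=0$ and $L'(1)=-\frac2\pi\int_0^\alpha\cos^2\phi\,d\phi$. $\blacksquare$

The next lemma strengthens the mean value inequality for subharmonic functions that vanish on a circle.

**Lemma 2.** *Let $\gamma\ge0$ be continuous and subharmonic on $\mathbb C\setminus\{0\}$. Suppose that $\gamma=0$ on $|\lambda|=\rho_\alpha$ and that $\gamma(\lambda)=O(\log(1/|\lambda|))$ near zero. Then, with $dA$ denoting area,*

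$$\int_{|\lambda|<\rho_\alpha}\gamma\,dA\ \ge\ \pi\kappa_\alpha\,\gamma(1).$$

*Proof.* For real $t$, $\theta\ge0$ and $r>0$, put

$$U(t+\mathrm i\theta)=\int_{-\theta}^{\theta}\gamma(e^{t+\mathrm i\phi})\,d\phi,\qquad \Gamma(r)=\int_{-\pi}^{\pi}\gamma(re^{\mathrm i\phi})\,d\phi.$$

The function $U$ is subharmonic for $\theta>0$. Indeed, if $\gamma\circ\exp$ is smooth, direct differentiation gives $\Delta U=\int_{-\theta}^\theta\Delta(\gamma\circ\exp)\,d\phi\ge0$. The general case follows by mollifying $\gamma\circ\exp$.

By Lemma 1, $\psi(s)=U(\overline{L(s)})$ is subharmonic in the first quadrant, continuous on its closure, and $O(\log(2+|s|))$. It vanishes on the real axis. Parts 2 and 3 of the lemma give $\psi(\mathrm iy)\le\Gamma(r(y))$. Note that $\Gamma(r(y))=0$ for $0\le y\le\cot\alpha$.

Let $H$ be the Poisson integral of the odd extension of these boundary values:

$$H(x+\mathrm ih)=\frac1\pi\int_0^\infty\Big(\frac{x}{x^2+(y-h)^2}-\frac{x}{x^2+(y+h)^2}\Big)\Gamma(r(y))\,dy.$$

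It is nonnegative in the quadrant and zero on the real axis. The Phragmén–Lindelöf principle gives $\psi\le H$.

Evaluate this inequality at $1+\mathrm ih$, divide by $h$, and let $h\downarrow0$. Since $\overline{L(1+\mathrm ih)}=\mathrm ih|L'(1)|+O(h^2)$, we obtain

$$2|L'(1)|\,\gamma(1)\le\frac4\pi\int_{\cot\alpha}^\infty\frac{y\,\Gamma(r(y))}{(1+y^2)^2}\,dy=\frac{4\sin^2\alpha}{\pi\rho^2}\int_0^\rho\Gamma(r)\,r\,dr.$$

The equality is the substitution $r=r(y)$. The last integral is $\int_{|\lambda|<\rho}\gamma\,dA$. Part 4 of Lemma 1 and (1) finish the proof. $\blacksquare$

We now turn this into an inequality for matrices.

**Proposition 3.** *Let $B$ be a finite real strictly lower triangular matrix. Let $K\ge1$, and suppose that $\|(\lambda I-B)^{-1}\|\le K$ whenever $|\lambda|=\rho_\alpha$. Then*

$$2\kappa_\alpha\log\frac{\|(I-B)^{-1}\|}{K}\le(\|B\|_F+1)^2.$$

*Proof.* Choose real unit vectors $u,v$ with $u^T(I-B)^{-1}v=\|(I-B)^{-1}\|$, and put

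$$f(\lambda)=K^{-1}u^T(\lambda I-B)^{-1}v.$$

Since $B$ is nilpotent, $f$ is a polynomial in $1/\lambda$. Thus $\gamma=\log^+|f|$ satisfies the hypotheses of Lemma 2.

For $|\zeta|=1$, let $\lambda_j(\zeta)$ be the eigenvalues of $B+\zeta K^{-1}vu^T$. The determinant formula for a rank-one perturbation gives

$$1-\zeta f(\lambda)=\prod_j\big(1-\lambda_j(\zeta)/\lambda\big).$$

For any complex $z$, the mean of $\log|1-\zeta z|$ over $|\zeta|=1$ is $\log^+|z|$. We apply this once in $\zeta$ and once in the argument of $\lambda$, and get

$$\int_{-\pi}^\pi\gamma(re^{\mathrm i\phi})\,d\phi=2\pi\operatorname*{mean}_{|\zeta|=1}\sum_j\log^+\frac{|\lambda_j(\zeta)|}{r}.$$

Now $\int_0^\infty r\log^+(x/r)\,dr=x^2/4$. By Lemma 2 and Schur's inequality,

$$\pi\kappa_\alpha\gamma(1)\le\int_{\mathbb C}\gamma\,dA=\frac\pi2\operatorname*{mean}_{|\zeta|=1}\sum_j|\lambda_j(\zeta)|^2\le\frac\pi2(\|B\|_F+1)^2.\qquad\blacksquare$$

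We can now prove the main result.

**Theorem 1.** *Let $W$ be any linear rule with $C_1<\infty$. For every $N\ge1$ and $0<\delta<1$,*

$$C_N\ \ge\ \Lambda_N\ \ge\ \delta\,R\Big(\frac{C_1}{1-\delta}\Big)^N\ \ge\ \delta\exp\Big(\frac{4(1-\delta)N}{\pi^2C_1}\Big).$$

*In particular, $\liminf_NC_N^{1/N}\ge\liminf_N\Lambda_N^{1/N}\ge R(C_1)>1$.*

*Proof.* By Propositions 1 and 2, only the middle inequality needs proof. Suppose it fails. By continuity of $R$, there are $\alpha,c,c'$ with

$$C_1<c<(1-\delta)\kappa_\alpha,\qquad \Lambda_N<c'<\delta\rho_\alpha^{2N}.$$

For every sufficiently large $m_0$ and all $m\ge m_0$,

$$\sum_kW(m,k)^2\le\frac cm,\qquad \sum_kW^N(m,k)^2\le\frac{c'}m.\tag{5}$$

For $T>m_0$, define $\widetilde B(m,k)=(k/m)^{\delta/2}W(m,k)$ on the indices $m_0,\dots,T$. Let $B$ be $\widetilde B$ with its diagonal set to zero. We estimate the three quantities in Proposition 3.

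*The resolvent on the circle.* Triangularity gives $\widetilde B^N(m,k)=(k/m)^{\delta/2}W^N(m,k)$. By Cauchy–Schwarz and (5),

$$\|\widetilde B^Nx\|^2\le c'\sum_k|x_k|^2k^\delta\sum_{m\ge k}m^{-1-\delta}\le c'\Big(\frac1\delta+\frac1{m_0}\Big)\|x\|^2.$$

In the same way $\|\widetilde B\|^2\le c(1/\delta+1)$. Also $\|B-\widetilde B\|\le\sqrt{c/m_0}$. Hence

$$\|B^N\|\le\sqrt{c'/\delta}+O(m_0^{-1/2}),$$

uniformly in $T$. Fix $m_0$ so large that $\sup_T\|B^N\|<\rho_\alpha^N$. The Neumann series then gives a constant $K\ge1$, independent of $T$, that bounds $\|(\lambda I-B)^{-1}\|$ on $|\lambda|=\rho_\alpha$.

*The resolvent at one.* Take $x_m=m^{-\delta/2}$. By Proposition 2 and (5),

$$((I-B)x)_m=m^{-\delta/2}\Big(d_m+W(m,m)+\sum_{k<m_0}W(m,k)\Big)=O\big(m^{-(1+\delta)/2}\big).$$

So $\|(I-B)x\|$ is bounded in $T$, while $\|x\|^2\ge(T-m_0)T^{-\delta}$. Therefore

$$2\log\|(I-B)^{-1}\|\ge(1-\delta)\log T-O(1).$$

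*The Frobenius norm.* By (5), $\|B\|_F^2\le c(1+\log T)$.

Insert these estimates in Proposition 3, divide by $\log T$, and let $T\to\infty$. We get $(1-\delta)\kappa_\alpha\le c$, a contradiction. The last assertion follows by letting $N\to\infty$ and then $\delta\to0$. $\blacksquare$

The bound holds for each $N$, so it also applies to a rule tuned to the horizon. Taking $\delta=1/2$ gives $C_1\log(2C_N)\ge2N/\pi^2$. Thus a first-stage constant polynomial in $N$ forces a last-stage constant of order at least $N/\log N$. The sample mean achieves the constant 1 at that stage.

### 4.2 Sharpness

The next lemma shows that the examples $\mathcal M_n$ control all regular MDPs, up to a polynomial factor.

**Lemma 3.** *Suppose that $d_m=0$ for $m\ge1$. Suppose also that, for every $n\ge1$, we have $\Lambda_n<\infty$ and $\sqrt m\,W^n(m,k)\to0$ for each fixed $k$. Then $C_N\le N^2\sum_{n=1}^N\Lambda_n$.*

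*Proof.* Fix a regular MDP with optimal actions $b_n^*(j)$, and put $e_n^m=Q_n^m-Q_n^*$. Let

$$(P_ne)(i,a)=\sum_jp_n(i,a,j)\,e(j,b_{n+1}^*(j)),$$

where $b_N^*$ is arbitrary because $e_N=0$. Order the pairs $(k,n)$ as Algorithm 1 visits them. Then

$$Y_n^k=Q_n^*+P_ne_{n+1}^k+M_n^k+D_n^k,$$

where the $M_n^k$ are martingale differences in this order, and $D_n^k(i,a)$ is the $p_n(i,a,\cdot)$-average of

$$\min_bQ_{n+1}^k(j,b)-Q_{n+1}^k(j,b_{n+1}^*(j)).$$

This difference has absolute value at most $2\|e_{n+1}^k\|_\infty$. It vanishes when $\|e_{n+1}^k\|_\infty$ is below half the smallest action gap. Hence $\|D_n^k\|_\infty=O(\|e_{n+1}^k\|_\infty^2)$.

Unrolling over the stages gives

$$e_n^m=\sum_{l=n}^{N-1}P_n\cdots P_{l-1}\Big[\sum_kW^{l-n+1}(m,k)(M_l^k+D_l^k)-(W^{l-n}d)_m\,Q_l^*\Big].\tag{6}$$

We show by backward induction that $e_n^m=O(m^{-1/2})$ in every $L^p$ with $2\le p<\infty$. Assume this for all stages after $n$, and consider the terms of (6).

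- The $M_l^k$ are bounded in $L^p$. By Burkholder's inequality they contribute $O(m^{-1/2})$.
- The $L^p$ norms of the $D_l^k$ are $O(1/(k+1))$, and so are square summable. Each fixed $k$ contributes $o(m^{-1/2})$. Applying Cauchy–Schwarz to the tail shows that the total contribution is $o(m^{-1/2})$.
- The terms involving $d$ are $o(m^{-1/2})$, because $d$ is supported at zero.

This completes the induction and shows that only the martingale terms affect $\limsup_m mE(e_0^m(i,a))^2$.

These terms are orthogonal. Since $|Y_l^k(i,a)|\le N+\|e_{l+1}^k\|_\infty$, we have $\limsup_kE(M_l^k(i,a))^2\le N^2$. The same bound holds after applying the stochastic matrices $P_n$. Each fixed $k$ contributes nothing in the limit, so (6) gives the claim. $\blacksquare$

**Theorem 2.** *For every $\kappa\ge1$ there is a linear rule with*

$$C_N\le\kappa N^3R(\kappa)^{N-1}\qquad\text{for all }N\ge1.$$

*Consequently, $R(\kappa)$ is the smallest growth rate of $C_N$ among linear rules with $C_1\le\kappa$.*

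*Proof.* Choose $\alpha$ with $\kappa_\alpha=\kappa$, and let $G=e^L$. By Lemma 1, the Paley–Wiener theorem applies to each power $G^n$. After the substitution $x=e^{-2t}$, it gives real functions $\omega_n\in L^2(0,1)$ with

$$G(s)^n=\int_0^1\omega_n(x)\,x^{(s-1)/2}dx,\qquad \int_0^1\omega_n^2=\frac1{2\pi}\int_0^\infty r(y)^{2n}dy.$$

For $n=1$, the last expression is $\frac{\rho^2}{2\pi}(\cot\alpha+\alpha/\sin^2\alpha)=\kappa$. Since $r\le\rho$, it is at most $\kappa\rho^{2n-2}$ in general.

We discretize by Hausdorff means [16, Ch. XI]. Put

$$b_{m,k}(x)=\binom mkx^k(1-x)^{m-k},\qquad W_n(m,k)=\int_0^1b_{m,k}\,\omega_n\,dx,\qquad W=W_1.$$

We have $\sum_kb_{m,k}(x)\binom kj=x^j\binom mj$. So the sequence $m\mapsto\binom mj$ is an eigenvector of $W_n$ with eigenvalue $G(2j+1)^n$. These sequences span the vectors on every finite initial segment, and hence $W^n=W_n$. Taking $j=0$ shows that all row sums equal $G(1)=1$.

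Since $\int_0^1b_{m,k}=1/(m+1)$, Cauchy–Schwarz gives

$$(m+1)W^n(m,k)^2\le\int_0^1b_{m,k}\,\omega_n^2\,dx.$$

For fixed $k$, the right side tends to zero by dominated convergence. Summing over $k$ gives $\Lambda_n\le\kappa\rho^{2n-2}$. Now apply Lemma 3. The last assertion follows from Theorem 1. $\blacksquare$

## 5 Step-size Sequences and Results

We return to the recursion of [1], and write $a_m=a(m)$ and $v_m=\sum_kW(m,k)^2$.

### 5.1 The last iterate

For $c>1/2$, define

$$\Lambda_N(c)=\binom{2N-2}{N-1}\frac{c^{2N}}{(2c-1)^{2N-1}}.$$

For $N=1$ this is the classical asymptotic variance $c^2/(2c-1)$ of stochastic approximation [17].

**Theorem 3.**

1. *For every real step-size sequence with $C_1<\infty$, there is one $c>1/2$ such that $\Lambda_N\ge\Lambda_N(c)$ for all $N\ge1$.*
2. *The sequence $a_m=c/(m+c)$ has $\Lambda_N=\Lambda_N(c)$ and $C_N\le N^2\sum_{n\le N}\Lambda_n(c)$.*
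3. *Among step-size sequences with $C_1\le\kappa$, the smallest growth rate of $C_N$ is*
$$R_0(\kappa)=\frac4{\big(1+\sqrt{1-1/\kappa}\big)^2}.$$

*Proof.* **Part 1.** From $v_{m+1}=(1-a_m)^2v_m+a_m^2$ we get $v_{m+1}-v_m\ge a_m^2/2-2v_m^2$. Since $v_m=O(1/m)$, it follows that $\sum a_m^2<\infty$.

Infinitely many $a_k$ are nonzero, because both $v_m$ and $d_m$ tend to zero. Take $k$ with $a_k\ne0$ and $|a_j|<1/2$ for all $j>k$. Then $W(m,k)\to0$ forces $\tau_m:=\sum_{j<m}a_j\to+\infty$.

By the recursion, $W^N(m,k)$ is $a_k$ times the coefficient of $z^{N-1}$ in $\prod_{k<j<m}(1-a_j+a_jz)$. As $k\to\infty$, this product equals $\exp((z-1)(\tau_m-\tau_k)+o(1))$, uniformly over $|z|=1$ and $m>k$. Cauchy's formula therefore gives

$$W^N(m,k)=a_k\big(f_N(\tau_m-\tau_k)+o(1)\big),\qquad f_N(t)=\frac{e^{-t}t^{N-1}}{(N-1)!},\tag{7}$$

uniformly over those $m>k$ with $\tau_m\ge\tau_k$.

Let $m(t)=\min\{m:\tau_m\ge t\}$ and $\mu=\liminf_{t\to\infty}t^{-1}\log m(t)$. Fix $h>0$, and put $m_j=m(jh)$ and $n_j=m_{j+1}-m_j$.

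For large $j$, let $G_j$ be the longest interval of indices ending at $m_{j+1}-1$ on which $\tau_k\ge jh$. It lies in $[m_j,m_{j+1})$. Since $a_k\to0$, we have $\sum_{k\in G_j}a_k=h+o(1)$. By Cauchy–Schwarz, $\sum_{k\in G_j}a_k^2\ge(h^2-o(1))/n_j$.

Let $\phi_p$ be the minimum of $f_N^2$ on $[(p-1)h,ph]$. For each fixed $P$, summing (7) in square over $G_{j-1},\dots,G_{j-P}$ gives

$$m_j\sum_kW^N(m_j,k)^2\ge\sum_{p=1}^P\big(h^2\phi_p-o(1)\big)_+\frac{m_j}{n_{j-p}}.\tag{8}$$

For $N=1$ the left side is bounded and every $\phi_p$ is positive. Thus $1\le m_j/n_{j-p}=O(1)$ for each fixed $p$. Taking $p=2$ gives $m_j=O(m_{j-1})$, so $\mu<\infty$. Moreover, for fixed $p,q\ge1$ and a large fixed $j_0$, telescoping gives

$$\sum_{j=j_0}^J\log\frac{n_{j-q}}{n_{j-p}}=(p-q)\log m_J+O(1).$$

Since $m(t)$ is monotone, there is a subsequence of $J$ along which $J^{-1}\log m_J\to\mu h$. Insert $m_j\ge\sum_{q=1}^Pn_{j-q}$ in (8), average over $j_0\le j\le J$, and apply the arithmetic–geometric mean inequality to each ratio. Along the subsequence this yields

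$$\Lambda_N\ge\sum_{p,q=1}^Ph^2\phi_p\,e^{(p-q)\mu h}.$$

Let $P\to\infty$ and then $h\to0$. By Fatou's lemma,

$$\Lambda_N\ge\int_0^\infty f_N(t)^2e^{\mu t}dt\int_0^\infty e^{-\mu t}dt.$$

Finiteness at $N=1$ forces $0<\mu<2$. The right side then equals $\Lambda_N(1/\mu)$, and $\mu$ does not depend on $N$.

**Part 2.** Here $a_0=1$, so $d_m=0$ for $m\ge1$. Fix $0<z<1-1/(2c)$. The product above has nonnegative coefficients, so

$$0\le W^n(m,k)\le a_kz^{1-n}\Big(\frac{k+1+c}{m+c}\Big)^{c(1-z)}.$$

The exponent exceeds $1/2$. Hence $\sqrt m\,W^n(m,k)\to0$ for fixed $k$. Also, the indices $k\le\epsilon m$ contribute $O(\epsilon^{2c(1-z)-1})$ to $m\sum_kW^n(m,k)^2$ in the limit.

On the remaining indices, (7) gives a Riemann sum. Letting $\epsilon\to0$,

$$\Lambda_n=\int_0^1\frac{c^2}{x^2}f_n\big(c\log(1/x)\big)^2dx=\Lambda_n(c).$$

Lemma 3 gives the bound on $C_N$.

**Part 3.** We have $\Lambda_N(c)^{1/N}\to(2c/(2c-1))^2$, which decreases in $c$. The largest $c$ with $\Lambda_1(c)\le\kappa$ satisfies $1/c=1-\sqrt{1-1/\kappa}$. Parts 1 and 2 now give the claim. $\blacksquare$

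As $\kappa\to\infty$, we have $\kappa\log R_0(\kappa)\to1/2$. In this limit, the best linear rule improves on the best step-size sequence by exactly the factor $8/\pi^2$ in the exponent.

For a given horizon, $\Lambda_N(c)$ is smallest at $c=N$. Table 1 evaluates the formula. On our example the choice $c=10$ is optimal at horizon 10 and good at horizon 20, the two horizons tested in [1]. It deteriorates quickly at longer horizons.

| $N$ | 10 | 20 | 100 | 200 |
|---|---|---|---|---|
| $\Lambda_N(10)$ | 2.46 | 4.75 | $7.7\times10^3$ | $1.5\times10^8$ |
| $\Lambda_N(N)$ | 2.46 | 3.45 | 7.68 | 10.9 |

*Table 1: Limit of $m$ times the mean square error on $\mathcal M_N$.*

### 5.2 Averaged iterates

One may also report an average of the iterates without feeding it back into the targets. This helps on regular MDPs [10]. We show that it fails in the presence of ties, using the bias of the minimum as in [7].

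Let $\mathcal M_N'$ be $\mathcal M_N$ with two identical actions and with final cost $(1+j)/2$. Its optimal Q-values equal $1/2$ at all stages $n<N$.

**Theorem 4.** *Let $a_m\in[0,1]$ be nonincreasing, let $c=\limsup_m ma_m$, and let $N\ge2$. On $\mathcal M_N'$, let $\bar Q^m$ be any deterministic convex combination of $Q_0^0(i,a),\dots,Q_0^m(i,a)$. If $1/2<c<\infty$, then*

$$\limsup_{m\to\infty}\ m\,E\big(\bar Q^m-\tfrac12\big)^2\ge\frac1{16}\Big(\frac{2c}{2c-1}\Big)^{2N-2}.$$

*For all other values of $c$, the left side is infinite.*

*Proof.* Khintchine's inequality [18] states that $E|\sum_kc_kX_k|\ge(\frac12\sum_kc_k^2)^{1/2}$ for independent fair signs. Applied to the difference of the two entries at the last stage, it gives

$$\tfrac12-E\min_bQ_{N-1}^m(i,b)\ge\tfrac12d_m+\tfrac14\sqrt{v_m}\ge\tfrac14\sqrt{u_m},\qquad u_m=v_m+d_m^2.$$

The number $u_m$ is a sum of squares of $m+1$ weights that add up to one, so $u_m\ge1/(m+1)$. Also $u_0=1$ and $u_{m+1}=(1-a_m)^2u_m+a_m^2$. Since $a_m$ is nonincreasing, induction gives $u_m\ge a_m/2$.

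Define $x_0^m=\frac14\max\{1/(m+1),a_m/2\}^{1/2}$. For $n\ge1$, define

$$x_n^0=\tfrac14,\qquad x_n^{m+1}=(1-a_m)x_n^m+a_mx_{n-1}^m.$$

By induction, $x_n^m$ is nonincreasing in $m$ and $x_n^m\ge x_{n-1}^m$. A minimum is at most either entry, so another induction gives $\frac12-EQ_{N-1-n}^m(i,a)\ge x_n^m$ for $1\le n\le N-1$. Consequently,

$$\tfrac12-E\bar Q^m\ge x_{N-1}^m\ge x_0^m.$$

This settles the case $c=\infty$.

Otherwise take $c'>\max\{c,1/2\}$. For large $m$,

$$x_n^{m+1}\ge(1-c'/m)x_n^m+(c'/m)x_{n-1}^m.$$

Unroll this inequality, using $\prod_{k<j<m}(1-c'/j)\sim(k/m)^{c'}$ as $k\to\infty$. We obtain

$$\liminf_m\sqrt m\,x_n^m\ge\frac{c'}{c'-1/2}\liminf_m\sqrt m\,x_{n-1}^m.$$

Start from $\liminf_m\sqrt m\,x_0^m\ge1/4$, iterate $N-1$ times, and let $c'\downarrow\max\{c,1/2\}$. The mean square error is at least the squared bias. $\blacksquare$

## 6 Application on Discounted MDPs

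A linear rule with zero diagonal also defines an algorithm for a discount factor $\beta\in(0,1)$. It keeps one table and uses the targets $g(i,a,j)+\beta\min_bQ^m(j,b)$.

**Corollary 1.** *Suppose that $\limsup_m mE(Q^m(i,a)-Q^*(i,a))^2$ is bounded over all $\beta$-discounted MDPs with costs in $[-1,1]$ and all pairs $(i,a)$. Then $C_1<\infty$ and $\beta^2R(C_1)\le1$. In particular,*

$$C_1\ge\frac{2}{\pi^2\log(1/\beta)},$$

*so no single linear rule has this property for every $\beta<1$.*

*Proof.* A one-stage problem becomes a discounted one on appending absorbing states of zero cost, whose entries stay at zero. Hence $C_1<\infty$.

In the same way, $\mathcal M_N$ becomes a discounted MDP once the stage is included in the state. Its error constant is $\beta^{2N-2}\Lambda_N$. This is bounded in $N$, so Theorem 1 gives $\beta^2R(C_1)\le1$. Proposition 1 gives the displayed bound. $\blacksquare$

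## 7 Conclusions and Future Work

A single step-size sequence gives convergence at every horizon, but no single linear rule gives the $1/m$ rate with a constant subexponential in the horizon. The best growth rate is $R(C_1)$ for linear rules and $R_0(C_1)$ for step-size sequences.

Our lower bounds concern guarantees that hold at all large iterations. They do not cover schedules tuned to one final iteration, weights that depend on the stage, or gains that depend on the data.

Two questions remain about the rule of Theorem 2. It stores all past targets, and we do not know how closely a rule with a fixed number of tables can approach it. Its guarantee is also proved only for regular MDPs, and ties may raise the optimal growth rate.
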